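# A Short Proof of the Toll Set Characterization for Affine Monotonic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonnegative toll vector is *valid* if tolled user equilibria exist and all of them are system optimal. For cost maps $Qv+c$ with $Q+Q^T$ positive semidefinite, Bergendorff, Hearn and Ramana characterized the valid tolls by a system of quadratic equations and inequalities. We give a short proof of their theorem under the same hypotheses. It works directly with the inequalities that define an equilibrium, and needs neither an auxiliary quadratic program nor a theorem on solution sets of convex programs. The only results quoted are linear programming duality and the finite generation of polyhedral cones. The argument also shows that one vector of unknowns can be removed from the system.

## 1 Introduction

### 1.1 Motivation

When the costs in a traffic network are monotonic but not strictly so, a single toll vector may produce many equilibria. Making one of them system optimal is then not enough, since drivers may settle on another. Theorem 3 of Bergendorff, Hearn and Ramana [2] settles this issue for affine monotonic costs. It gives fourteen conditions that can be satisfied exactly when the tolls are valid. Eight of them express that some equilibrium is optimal, and the other six ensure that all are.

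This paper gives a simpler proof of that theorem. The only nonlinear term in the definition of an equilibrium $y$ is $y^TQy$, and it has the same value at all equilibria. Replacing it by that value turns the definition into a family of linear inequalities. Once this family is indexed by a cone, any nonnegative combination of its members is again a member. The six conditions are then the optimality conditions of a linear program with these constraints.

The rest of this section fixes notation and records the optimality conditions we need. Section 2 defines valid tolls and discusses earlier work. Section 3 contains the proof, and Section 4 an example.

### 1.2 Notation

As in [2], the set of feasible aggregate flows is
$$V=\{Zx \mid Ax=b,\ x\ge 0\}.$$
The matrices $A,Z$ and the vector $b$ are arbitrary. Thus the arc-node and arc-path formulations are both covered, and $V$ may be unbounded.

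Unless stated otherwise, the cost map is **affine monotonic**:
$$s(v)=Qv+c,\qquad M:=Q+Q^T \text{ positive semidefinite.}$$
The matrix $Q$ need not be symmetric. Since $d^TQd=\frac12 d^TMd$, every vector $d$ satisfies
$$d^TQd\ge 0,\quad\text{with equality if and only if } Md=0. \tag{1}$$

### 1.3 Linear Objectives

We use linear programming duality [7, §§7.4, 7.9] in the following form.

**Proposition 1.** *Let $v\in V$, let $E$ be a matrix, and let $\ell_1,\dots,\ell_k$ be affine functions that are nonnegative at $v$. Then $v$ maximizes $a^Ty$ over*
$$\{y\in V \mid E(y-v)=0,\ \ell_1(y)\ge0,\dots,\ell_k(y)\ge0\}$$
*if and only if there are vectors $u,w,\lambda$ and a nonnegative combination $\ell$ of the $\ell_j$ such that*
$$-\nabla \ell+E^Tu+w=a,\qquad \ell(v)=0,\qquad A^T\lambda\ge Z^Tw,\qquad b^T\lambda=v^Tw.$$

These are the usual optimality conditions for the linear program in $x$ obtained by putting $y=Zx$. The first equation defines $w$, and the inequality is dual feasibility. The other two equations are complementary slackness, because $x^T(A^T\lambda-Z^Tw)=b^T\lambda-v^Tw$ for any feasible $x$ with $Zx=v$.

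Take no side constraints, replace $a$ by $-a$, and put $\pi=-\lambda$. It follows that $v\in V$ minimizes $a^Ty$ over $V$ if and only if some $\pi$ satisfies
$$Z^Ta\ge A^T\pi,\qquad v^Ta=b^T\pi. \tag{2}$$
The equation in (2) may equally be written $v^Ta\le b^T\pi$, since multiplying the first condition by $x$ gives the reverse inequality.

### 1.4 System Optimum

Let $S^*$ be the set of minimizers over $V$ of the total cost $f(v)=s(v)^Tv$. Expanding about $v$ gives
$$f(y)-f(v)=(Mv+c)^T(y-v)+(y-v)^TQ(y-v). \tag{3}$$

**Lemma 1.** *A flow $v\in V$ lies in $S^*$ if and only if it minimizes $(Mv+c)^Ty$ over $y\in V$.*

*Proof:* Sufficiency follows from (1) and (3). For necessity, replace $y$ by $v+t(y-v)$ in (3), divide by $t$, and let $t\downarrow0$. □

## 2 Valid Tolls

### 2.1 Tolled Equilibria

Under a toll vector $\beta$, users face the costs $s_\beta(y)=s(y)+\beta$. The set of **tolled equilibria** and the **toll set** are
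$$U^*_\beta=\{y\in V \mid s_\beta(y)^T(y'-y)\ge0 \text{ for all } y'\in V\},\qquad 
\mathcal T=\{\beta\ge0 \mid \emptyset\ne U^*_\beta\subseteq S^*\}.$$

If $v$ and $y$ are both tolled equilibria, testing each against the other and adding gives $(s(y)-s(v))^T(y-v)\le0$. By (1), therefore,
$$M(y-v)=0\qquad\text{for all } v,y\in U^*_\beta. \tag{4}$$

The same addition shows that a map which is strictly monotonic on $V$, affine or not, has at most one tolled equilibrium. For such a map, $\beta\ge0$ is valid exactly when $U^*_\beta$ meets $S^*$, which is Theorem 2 of [2]. The affine monotonic case is the one that takes work.

### 2.2 Earlier Approaches

The proof in [2] is the only earlier proof of the characterization known to us. It recasts the equilibrium problem as a convex quadratic program in flows and dual variables. The description of optimal solution sets due to Adler and Gale [1] and Mangasarian [6] is applied twice, to that program and to the system problem. Validity is thereby reduced to maximizing the gradient of the total cost over a polyhedron of flows and dual variables, and this linear program is dualized. We keep from [2] the idea of maximizing the gradient and the use of linear programming duality. We dispense with the quadratic program, both applications of the solution set theorem, and the enlarged polyhedron.

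The invariance (4) is classical; see [1] and [3, Theorem 3.1.7]. So is its use to describe the solutions of a monotonic affine variational inequality by linear constraints [5, §2.4]. Lemma 2 below is a homogeneous form of that description, and we prove it in full.

Dempe, Dinh, Dutta and Pandit [4, Theorem 3.1] also obtain multipliers by treating a monotonic variational inequality as an infinite linear system. They use Minty's inequalities, allow nonlinear maps, and assume that a certain cone is closed. The inequalities used here depend linearly on their index. This makes a closedness assumption unnecessary and merges all their multipliers into a single pair $(z,\mu)$.

## 3 Main Results

### 3.1 A Linear Description of the Equilibria

Consider the polyhedral cone
$$H=\{(z,\mu)\mid Az=\mu b,\ z\ge0,\ \mu\in\mathbb R\}.$$
Given $v\in U^*_\beta$, associate with each $(z,\mu)\in H$ the affine function
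$$\ell_{z,\mu}(y)=s_\beta(y)^TZz-\mu\big(v^TQv+(c+\beta)^Ty\big).$$
It depends linearly on $(z,\mu)$, and its gradient is $Q^TZz-\mu(c+\beta)$.

**Lemma 2.** *If $v\in U^*_\beta$, then*
$$U^*_\beta=\{y\in V \mid M(y-v)=0,\ \ \ell_{z,\mu}(y)\ge0 \text{ for all } (z,\mu)\in H\}.$$

*Proof:* By (4), we need only consider $y\in V$ with $M(y-v)=0$. For such $y$ we have $y^TQy-v^TQv=\frac12(y+v)^TM(y-v)=0$, and so
$$\ell_{z,\mu}(y)=s_\beta(y)^T(Zz-\mu y).$$
The inequalities with $\mu=1$ are thus the definition of $y\in U^*_\beta$. They imply the others. Indeed, if $y\in U^*_\beta$, then (2) provides $\pi$ with $Z^Ts_\beta(y)\ge A^T\pi$ and $y^Ts_\beta(y)=b^T\pi$, and for any such $\pi$,
$$\ell_{z,\mu}(y)=z^T\big(Z^Ts_\beta(y)-A^T\pi\big)\ge0. \tag{5}$$
□

### 3.2 The Toll Set

**Theorem 1** (Bergendorff, Hearn and Ramana [2, Theorem 3]). *Let $s(v)=Qv+c$ with $M=Q+Q^T$ positive semidefinite. Then $\beta\in\mathcal T$ if and only if there are $x,v,\nu,\rho,\mu,u,z,w,\lambda$ satisfying*
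$$
\begin{gathered}
v=Zx,\qquad Ax=b,\qquad x\ge0,\qquad \beta\ge0,\\
Z^T(Mv+c)\ge A^T\nu,\qquad v^T(Mv+c)\le b^T\nu,\\
Z^T(Qv+c+\beta)\ge A^T\rho,\qquad v^T(Qv+c+\beta)\le b^T\rho,
\end{gathered}
\tag{I}
$$
*and*
$$
\begin{gathered}
Az=\mu b,\qquad z\ge0,\\
\mu(c+\beta)-Q^TZz+Mu+w=Mv+c,\\
z^T\big(Z^T(Qv+c+\beta)-A^T\rho\big)=0,\\
A^T\lambda\ge Z^Tw,\qquad b^T\lambda=v^Tw.
\end{gathered}
\tag{II}
$$

*Proof:* By (2) and Lemma 1, a vector $v$ extends to a solution of (I) exactly when $\beta\ge0$ and $v\in S^*\cap U^*_\beta$. Every valid $\beta$ admits such a $v$. It therefore suffices to fix a solution of (I) and show that $U^*_\beta\subseteq S^*$ if and only if (II) is solvable.

Put $g=Mv+c$. By (1), (3) and (4), $f(y)-f(v)=g^T(y-v)$ for all $y\in U^*_\beta$. Since $f(v)$ is the least possible total cost, $U^*_\beta\subseteq S^*$ holds if and only if $v$ maximizes $g^Ty$ over $U^*_\beta$.

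By Minkowski's theorem [7, Corollary 7.1a], the polyhedral cone $H$ is the set of nonnegative combinations of finitely many pairs $(z_j,\mu_j)$. The nonnegative combinations of the functions $\ell_j=\ell_{z_j,\mu_j}$ are then exactly the functions $\ell_{z,\mu}$ with $(z,\mu)\in H$. In particular, the inequalities $\ell_j\ge0$ suffice in Lemma 2. By Proposition 1 with $E=M$, the flow $v$ maximizes $g^Ty$ over $U^*_\beta$ if and only if there are $z,\mu,u,w,\lambda$ with
$$
\begin{gathered}
(z,\mu)\in H,\\
-\nabla\ell_{z,\mu}+Mu+w=g,\\
\ell_{z,\mu}(v)=0,\\
A^T\lambda\ge Z^Tw,\qquad b^T\lambda=v^Tw.
\end{gathered}
$$
This is (II), line by line. For the third line, use (5) with $y=v$ and $\pi=\rho$. □

### 3.3 A Smaller System

The unknown $u$ is the multiplier of the equation $M(y-v)=0$. That equation can be absorbed into the inequalities, with the effect that one may always take $u=Zz$.

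**Corollary 1.** *Theorem 1 remains true if $u$ is deleted and the second line of* (II) *is replaced by*
$$\mu(c+\beta)+QZz+w=Mv+c.$$

*Proof:* Fix a solution of (I) and put
$$\tilde\ell_{z,\mu}(y)=\ell_{z,\mu}(y)-(Zz)^TM(y-v).$$
By Lemma 2, these functions are nonnegative on $U^*_\beta$ for all $(z,\mu)\in H$. Conversely, suppose that they are all nonnegative at some $y\in V$. Writing $y=Zx'$ with $(x',1)\in H$, we find
$$0\le\tilde\ell_{x',1}(y)=y^TQy-v^TQv-y^TM(y-v)=-(y-v)^TQ(y-v).$$
Hence $M(y-v)=0$ by (1), and $y\in U^*_\beta$ by Lemma 2.

The inequalities $\tilde\ell_{z,\mu}\ge0$ alone therefore describe $U^*_\beta$ within $V$. The function $\tilde\ell_{z,\mu}$ depends linearly on $(z,\mu)$, agrees with $\ell_{z,\mu}$ at $v$, and has gradient $-QZz-\mu(c+\beta)$. Now repeat the last paragraph of the proof of Theorem 1 with $\tilde\ell$ in place of $\ell$ and with $E=0$. □

## 4 A Numerical Example

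Send one unit of flow over three parallel arcs, so that $Z=I$, $A=[1\ 1\ 1]$ and $b=1$. Let
$$s(y)=(1,\ 2+y_3,\ 1-y_2)^T.$$
Here $Q$ is skew-symmetric and $M=0$. On $V$ the total cost is $1+y_2$, so $S^*=\{y\in V\mid y_2=0\}$.

Take $\beta=(1,0,1+\varepsilon)^T$ with $0\le\varepsilon\le1$, and write $e_j$ for the unit vectors. For every such $\varepsilon$, system (I) holds with $x=v=e_1$, $\nu=1$ and $\rho=2$. The cone $H$ is generated by the three pairs $(e_j,1)$. On $V$, the corresponding inequalities of Lemma 2 read
$$-\varepsilon y_3\ge0,\qquad (1-\varepsilon)y_3\ge0,\qquad \varepsilon-y_2-\varepsilon y_3\ge0.$$

If $\varepsilon=0$, the third inequality forces $y_2=0$, and the tolls are valid. Its index supplies the certificate: (II) holds with
$$(z,\mu)=(e_3,1),\qquad u=0,\qquad w=(-1,-1,-1)^T,\qquad \lambda=-1.$$

If $\varepsilon>0$, the flow $(1-\varepsilon,\varepsilon,0)^T$ satisfies all three inequalities. It is an equilibrium that is not system optimal, so (II) has no solution although (I) holds.

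## 5 Concluding Remarks

The proof explains the unknowns in (II). The pair $(z,\mu)$ names one equilibrium inequality that is tight at $v$. When $\mu>0$, this is the comparison with the feasible flow $Zz/\mu$, which is a least cost routing at the tolled costs $s_\beta(v)$. The pair $(w,\lambda)$ names one inequality $w^Ty\le b^T\lambda$ that holds on $V$ and is tight at $v$. For valid tolls, these two inequalities and the invariance (4) together show that no equilibrium has a larger total cost than $v$.

The cone $H$ may have exponentially many generators. They serve only in the proof and never have to be computed. The complexity of optimizing over $\mathcal T$, a question raised in [2], is not addressed here.
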